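# Limits of Inverse Safety Filtering: How Many Interventions Reveal an Obstacle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that watches a teammate's control barrier function safety filter can locate an obstacle from one intervention if the barrier is quadratic. This paper determines how far that result extends. We consider one static obstacle, a known strongly convex barrier with condition number at most $\kappa>1$, decay rate $\gamma$, full actuation in $d\ge2$ dimensions, and noiseless observations. In the worst case over barriers and nominal inputs, locating the obstacle takes exactly $\lceil \ln X(\kappa)/\ln\frac1{1-\gamma}\rceil$ consecutive interventions. The function $X$ is explicit, and $X(\kappa)\approx1+(\kappa-1)^2$ near $\kappa=1$. We then ask only for a small fixed relative error. As $\gamma\to0$, the worst-case count has order $1/\gamma$ if $\kappa>2$ or $d\ge4$. For $\kappa\le2$, its order is $\gamma^{-1/2}$ in the plane and $\gamma^{-1}\ln^{-2}(1/\gamma)$ in three dimensions. The lower bounds hold for every estimator.

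## I. Introduction

Robots that cannot exchange messages can still learn from each other's actions. When a safety filter overrides a nominal input, the correction carries information about the obstacle that caused it. Nguyen, Li, Qu, and Tomlin [1] turned this observation into an inference method for discrete-time Control Barrier Function (CBF) filters. For a quadratic barrier, they recover the obstacle in closed form from a single intervention.

That one intervention suffices matters for coordination, because the demonstrating agent in [1] changes at every step. For non-quadratic barriers, [1] states a local identifiability theorem and suggests that the method carries over. Counting unknowns supports this view, since one intervention gives $d$ equations for the $d$ coordinates of the obstacle. We therefore ask: *how many interventions must an observer see when the barrier is only close to quadratic?*

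We show that, at slow decay rates, an arbitrarily small departure from a quadratic can force arbitrarily many interventions. Our key observation is that *worst-case identifiability is governed by the total factor by which the barrier value has fallen.* Once this factor reaches a threshold $X(\kappa)$, the obstacle is determined. Below the threshold, two disjoint obstacles can produce identical data.

Our contributions, in the setting of Section III, are:

1. The exact worst-case number of consecutive interventions that identify the obstacle, with a bisection method that attains it (Theorem IV.4). One intervention always suffices if and only if $\gamma\ge1-1/X(\kappa)$.
2. For every $\kappa>2$, a straight run of order $1/\gamma$ interventions that is consistent with a whole segment of obstacle positions (Proposition V.1). This is also a counterexample to the local identifiability statement [1, Thm. IV.2].
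3. Matching upper and lower bounds for a small fixed relative error, for every $\kappa>1$ and $d\ge2$ (Theorem V.4). They show a transition at $\kappa=2$.

## II. Related Work

### A. Inferring constraints from optimal actions

Constraints have been learned from the Karush–Kuhn–Tucker (KKT) conditions of demonstrations with known dynamics [2], [3] and with learned dynamics [4]. Grover, Liu, and Sycara [5] study when task parameters can be identified from robots running CBF controllers. The closest work is [1], from which we take the observation model and the reduction to the KKT conditions of the filter. We know of no earlier bound on the number of interventions needed for non-quadratic barriers.

### B. Worst-case analysis by interpolation

We prescribe finitely many values and gradients of a barrier and then extend them by Wells's theorem [6], [7]. Finding worst cases in this way is the idea behind performance estimation in convex optimization [8].

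### C. Critical values of smooth functions

For $\kappa\le2$, an ambiguous run resembles a function of $d-1$ variables with many critical values. Our construction follows the Cantor-type examples that go back to Whitney [9]. The packing estimate in Lemma V.3 is a finite counterpart of the Sard-type theorems of Yomdin [10] and Bates [11]. We prove it for completeness and use it only as a tool.

## III. Problem Formulation

Consider an agent with dynamics $x_{t+1}=f(x_t)+g(x_t)u_t$ and position $s_t=Px_t\in\mathbb R^d$, where $d\ge2$. As in the closed-form result of [1], we assume that $B_t:=Pg(x_t)$ is always square and invertible.

### A. Parameterized Constraints

An obstacle at $\theta\in\mathbb R^d$ is described by $h(s,\theta)=\varphi(s-\theta)$. The barrier $\varphi$ belongs to the class
$$\mathcal F_\kappa=\{\varphi\in C^2(\mathbb R^d):\ I\preceq\nabla^2\varphi\preceq\kappa I,\ \nabla\varphi(0)=0,\ \varphi(0)<0\}.$$
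Up to a linear change of coordinates, $\mathcal F_1$ consists of the quadratic barriers of [1]. We assume $\kappa>1$ from now on.

Let $\gamma\in(0,1)$ and $\beta:=1-\gamma$. The agent applies
$$u_{\mathrm{safe}}\in\arg\min_u\ \tfrac12\|u-u_{\mathrm{nom}}\|^2\quad\text{s.t.}\quad h(s_{t+1}(u),\theta)\ge\beta\,h(s_t,\theta).\tag{1}$$
As in [1, Sec. IV], the filter has no formation constraints or input bounds.

**Running Example:** A planar double integrator filters its inputs with $\gamma=0.01$. Its barrier is known to the observer and lies in $\mathcal F_2$.

### B. Constraint Inference Problem

An *intervention* is a step at which $u_{\mathrm{safe}}\ne u_{\mathrm{nom}}$. A *run* of length $T\ge1$ consists of an initial state and the pairs $(u_{\mathrm{nom}},u_{\mathrm{safe}})$ of $T$ consecutive interventions. The observer knows the run, the dynamics, $\varphi$, and $\gamma$. A parameter $\theta$ is *consistent* with the run if $h(s_0,\theta)\ge0$ and every $u_{\mathrm{safe}}$ solves (1) for $\theta$.

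**Problem.** Given $\varepsilon\ge0$, find the least $T$, denoted $T_\varepsilon$, with the following property. For every $\varphi\in\mathcal F_\kappa$ and every run of length $T$, any two consistent parameters satisfy
$$\|\theta-\theta'\|\le\varepsilon\|s_0-\theta\|.\tag{2}$$

After $T_\varepsilon$ interventions, any consistent parameter is an estimate with relative error at most $\varepsilon$. With fewer, there are two parameters that violate (2) and that no estimator can tell apart. Section IV computes $T_0$, and Section V treats $\varepsilon>0$.

## IV. Inverting CBF Safety Filters Exactly

We first describe what a run reveals. We then develop one lemma for the upper bound and one for the lower bound.

### A. KKT Optimality Conditions

**Lemma IV.1 (Information in a Run).** *If $\theta$ is consistent with a run, then for $t=1,\dots,T$,*
$$\varphi(s_t-\theta)=\beta^t\varphi(s_0-\theta)\ge0,\qquad\nabla\varphi(s_t-\theta)\in\mathbb R_{>0}\,n_t,\tag{3}$$
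*where $n_t=B_{t-1}^{-\top}(u_{\mathrm{safe},t-1}-u_{\mathrm{nom},t-1})$.*

*Conversely, take any positions $s_0,\dots,s_T$ and nonzero vectors $n_t$, and suppose that (3) holds for all $\theta$ in a nonempty compact set. Then some run through these positions is consistent with all of these $\theta$, and (1) has a unique solution at each of its steps.*

*Proof.* At an intervention the constraint is active, since otherwise $u_{\mathrm{safe}}=u_{\mathrm{nom}}$. This gives the first relation. Because $\varphi(s_t-\theta)\ge0>\min\varphi$, the gradient is nonzero. KKT stationarity then gives the second relation.

For the converse, the positions determine the safe inputs. Set $u_{\mathrm{nom},t}=u_{\mathrm{safe},t}-\eta B_t^\top n_{t+1}$. For each $\theta$, stationarity holds with multiplier $\lambda=\eta\|n_{t+1}\|/\|\nabla\varphi(s_{t+1}-\theta)\|$. For small $\eta>0$, we have $\lambda\kappa\|B_t\|^2<1$ on the whole compact set. The Lagrangian is then strictly convex in $u$, so $u_{\mathrm{safe},t}$ is its unique minimizer. Since the constraint is active, $u_{\mathrm{safe},t}$ is the unique solution of (1). ∎

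The map $\nabla\varphi$ is a $C^1$ diffeomorphism of $\mathbb R^d$. For a unit vector $n$, define the *gradient curve* $z(\lambda)=(\nabla\varphi)^{-1}(\lambda n)$, $\lambda>0$. With $H=\nabla^2\varphi(z(\lambda))$, it satisfies
$$z'(\lambda)=H^{-1}n,\qquad\frac{d}{d\lambda}\varphi(z(\lambda))=\lambda\,n^\top H^{-1}n\ge\frac\lambda\kappa.\tag{4}$$
Strong convexity also gives
$$\|\nabla\varphi(z)\|^2\ge2(\varphi(z)-\varphi(0))>2\varphi(z).\tag{5}$$

### B. A Sharp Inequality for Barrier Gradients

Let $\alpha=\arcsin\frac{\kappa-1}{\kappa+1}$. By the Kantorovich inequality [12], the angle between $v$ and $Hv$ is at most $\alpha$ whenever $I\preceq H\preceq\kappa I$. In the plane, rotations of $\operatorname{diag}(1,\kappa)$ realize every signed angle in $[-\alpha,\alpha]$.

For $a\in[0,\frac\pi2-\alpha]$, define
$$S(a)=(1-\kappa^{-1})\sin^2a,\qquad W(a)=1+(\kappa-1)\sin^2(a+\alpha),$$
and consider the quadratic equation
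$$\xi^2\cos^2\alpha=(\xi-S(a))\,W(a).\tag{6}$$
**The threshold $X(\kappa)$ is the maximum over $a$ of the larger root of (6).**

To see that the roots are real, put
$$A=\operatorname{diag}(1,\kappa),\quad p=(\cos a,\sin a),\quad v=(\cos(a+\alpha),\sin(a+\alpha)).\tag{7}$$
Then $p^\top A^{-1}p=1-S$ and $v^\top Av=W$, so Cauchy–Schwarz gives $\cos^2\alpha\le(1-S)W$. Hence the larger root is real and at least $1$. The function $X$ is continuous, and taking $a=0$ shows that $X(\kappa)>1$.

**Lemma IV.2 (Gradient Growth).** *Let $\varphi\in\mathcal F_\kappa$, $z\ne0$, and $\varphi(y)=\xi\varphi(z)$ with $\xi\ge X(\kappa)$. Put $p=\nabla\varphi(z)$ and $q=\nabla\varphi(y)$. Then every unit vector $v$ within angle $\alpha$ of $p$ satisfies $\langle q,v\rangle<\xi\langle p,v\rangle$.*

*Proof.* The rescaling $\varphi\mapsto c^{-2}\varphi(c\,\cdot)$ preserves $\mathcal F_\kappa$, so assume $\|p\|=1$. It suffices to show $\langle q,v\rangle<\xi\cos\alpha$.

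The function $F=\varphi-\frac12\|\cdot\|^2$ is convex and has a $(\kappa-1)$-Lipschitz gradient. Put $e=y-z$, and write $\nabla F(y)-\nabla F(z)=(\kappa-1)b\,w$ with $b\ge0$ and $\|w\|=1$. The standard inequality for such functions [7, Prop. 2.1] reads
$$F(y)\ge F(z)+\langle\nabla F(z),e\rangle+\tfrac12(\kappa-1)b^2.$$
Adding the same inequality with $y$ and $z$ exchanged gives $\langle e,w\rangle\ge b$. If $b=0$, we choose $w$ so that this holds.

Let $\bar p=p+e$, so that $q=\bar p+(\kappa-1)bw$. The displayed inequality and (5) give
$$\|\bar p\|^2+(\kappa-1)b^2\le1+2(\xi-1)\varphi(z)<\xi.\tag{8}$$

Suppose first that $\langle v,w\rangle\le0$. Then $\langle q,v\rangle\le\|\bar p\|<\sqrt\xi$. Moreover $\sqrt\xi\le\xi\cos\alpha$, because $\xi$ is at least the larger root of (6) at $a=0$.

Now suppose that $\langle v,w\rangle>0$. Define
$$A_w=I+(\kappa-1)ww^\top,\qquad a=\min\{\arcsin\max(\langle p,w\rangle,0),\ \tfrac\pi2-\alpha\}.$$
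Expanding, and using $\langle\bar p,w\rangle-b\ge\langle p,w\rangle$ together with (8), we obtain
$$q^\top A_w^{-1}q=\|\bar p\|^2+(\kappa-1)b^2-(1-\kappa^{-1})(\langle\bar p,w\rangle-b)^2<\xi-S(a).$$
The triangle inequality for angles gives $0<\langle v,w\rangle\le\sin(a+\alpha)$, so $v^\top A_wv\le W(a)$. By Cauchy–Schwarz and $\xi\ge X(\kappa)$,
$$\langle q,v\rangle^2<(\xi-S(a))W(a)\le\xi^2\cos^2\alpha.\qquad∎$$

### C. Building Barriers from Finite Data

Wells's theorem [6], [7, Prop. 3.2 and Thm. 3.4] concerns values $f_i$ and gradients $a_i$ prescribed at points $z_i$. They come from a function with $L$-Lipschitz gradient if and only if, for all $i,j$,
$$\bigl|f_i-f_j-\tfrac12\langle a_i+a_j,z_i-z_j\rangle\bigr|\le\frac L4\|z_i-z_j\|^2-\frac1{4L}\|a_i-a_j\|^2.\tag{9}$$
In particular, (9) holds with $L=5\eta$ if its left side is at most $\eta\|z_i-z_j\|^2$ and $\|a_i-a_j\|\le\eta\|z_i-z_j\|$.

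**Lemma IV.3 (Smooth Interpolation).** *Prescribe values and gradients at finitely many distinct points, including a negative value and zero gradient at the origin. Suppose that, after subtracting $\frac\mu2\|z\|^2$, the data satisfy (9), where $\mu>L>0$ and $\frac{\mu+L}{\mu-L}<\kappa$. Then a positive multiple of the data is interpolated by a $C^\infty$ barrier in $\mathcal F_\kappa$. The multiple depends only on $\mu,L,\kappa$.*

*Proof.* Wells's theorem gives an interpolant whose Hessian has spectrum in $[\mu-L,\mu+L]$ almost everywhere. Scale it so that this interval lies inside $(1,\kappa)$. Mollification preserves the Hessian bounds and changes the finitely many values and gradients arbitrarily little. Restore them by adding small affine functions multiplied by fixed bump functions with disjoint supports. This correction is arbitrarily small in $C^2$. ∎

Multiplying $\varphi$ by a positive constant does not affect (3).

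### D. Identifiability and Uniqueness

**Theorem IV.4 (Exact Number of Interventions).** *For all $d\ge2$, $\kappa>1$, and $\gamma\in(0,1)$,*
$$T_0=\left\lceil\frac{\ln X(\kappa)}{\ln\frac1{1-\gamma}}\right\rceil.$$
*For every $1\le T<T_0$, there are a $C^\infty$ barrier in $\mathcal F_\kappa$ and a run of length $T$ that is consistent with two disjoint obstacles.*

*Proof. Upper bound.* Suppose $\xi:=\beta^{-T}\ge X(\kappa)$. Let $z(\lambda)$ be the gradient curve of $n=n_T/\|n_T\|$, and define
$$G(\lambda)=\xi\,\varphi(z(\lambda))-\varphi(z(\lambda)+s_0-s_T).$$
By (3), every consistent parameter equals $s_T-z(\lambda)$ for a zero $\lambda>0$ of $G$. At any zero, Lemma IV.2 applies with $z=z(\lambda)$ and $y=z+s_0-s_T$. The vector $H^{-1}n$ is within angle $\alpha$ of $p=\lambda n$, so (4) gives
$$G'(\lambda)=\langle\xi p-q,H^{-1}n\rangle>0.$$
A $C^1$ function whose derivative is positive at every zero has at most one zero on an interval. Hence $\theta$ is unique. Since $G$ is negative before its zero and positive after it, bisection finds $\theta$.

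*Lower bound.* Suppose $\beta^{-T}<X(\kappa)$. Choose $\kappa_0\in(1,\kappa)$ with $\beta^{-T}\le X:=X(\kappa_0)$. Compute $\alpha$, a maximizing angle $a$, and the quantities $S,W,A,p,v$ of (6) and (7) at $\kappa_0$. We regard $p$ and $v$ as vectors in the first two coordinates of $\mathbb R^d$.

*Step 1: choosing the gradients.* For $\xi\in[1,X]$, let $I_\xi$ be the segment of planar vectors $w$ that are within angle $\alpha$ of $v$ and satisfy $\langle w,v\rangle=\xi\cos\alpha$. Put $\Phi(w)=w^\top A^{-1}w+S$. We claim that $\Phi$ takes the value $\xi$ on $I_\xi$.

We have $p\in I_1$ and $\Phi(p)=1$. The vector $q=(X\cos\alpha/W)Av$ lies in $I_X$, and $\Phi(q)=X$ by (6). By convexity, $I_\xi$ contains a point of the segment $[p,q]$ at which $\Phi\le\xi$. It also contains $\xi p$, where
$$\Phi(\xi p)-\xi=(\xi-1)\bigl((\xi+1)(1-S)-1\bigr)\ge0.$$
Here we used $S\le(1-\kappa_0^{-1})\cos^2\alpha=4(\kappa_0-1)/(\kappa_0+1)^2\le\frac12$. The claim follows by continuity.

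For $t=0,\dots,T$, put $\xi_t=\beta^{t-T}$ and choose $p_t\in I_{\xi_t}$ with $\Phi(p_t)=\xi_t$. The endpoints of $I_\xi$ have second coordinates $\xi\sin a$ and $\xi\sin(a+2\alpha)\ge\xi\sin a$. Thus the second coordinate of $p_t$ is at least $\sin a$.

*Step 2: choosing the positions.* Let $\psi(z)=\psi_0(z^{(2)})+\frac12\sum_{i\ne2}(z^{(i)})^2$. Here $\psi_0$ is $C^1$, $\psi_0(0)=\psi_0'(0)=0$, and $\psi_0''$ equals $1$ to the left of $\sin a$ and $\kappa_0$ to the right. Set $z_t=(\nabla\psi)^{-1}(p_t)$. Direct integration gives $2\psi(z_t)=\Phi(p_t)=\xi_t$. In particular, the points $z_t$ are distinct and nonzero.

*Step 3: adding a second obstacle.* Since $p_t$ is within angle $\alpha$ of $v$, there is a symmetric $H_t$ with spectrum in $[1,\kappa_0]$ and $H_tv=\ell_tp_t$ for some $\ell_t>0$. For small $\tau>0$, prescribe the following data.

| Point | Value | Gradient |
|---|---|---|
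| $0$ | $-\tau^4$ | $0$ |
| $z_t$ | $\xi_t/2$ | $(1-\tau\ell_t/2)\,p_t$ |
| $z_t+\tau v$ | $(1+2\tau\cos\alpha)\,\xi_t/2$ | $(1+\tau\ell_t/2)\,p_t$ |

Take $\mu=(\kappa_0+1)/2$, and take $L$ slightly larger than $L_0=(\kappa_0-1)/2$, so that $\mu>L$ and $\frac{\mu+L}{\mu-L}<\kappa$. We check (9) after subtracting $\frac\mu2\|z\|^2$.

The data at $z_t$ and $z_t+\tau v$ are fitted by a quadratic with Hessian $H_t$, so this pair satisfies (9). As $\tau\to0$, every other pair converges to the data of $\psi$ at two distinct points. Those data satisfy (9) with $L_0$, and hence strictly with $L$. So (9) holds for small $\tau$, and Lemma IV.3 supplies a barrier.

With $s_t=z_t$ and $n_t=p_t$, both $\theta=0$ and $\theta'=-\tau v$ satisfy (3). Lemma IV.1 supplies the run. By strong convexity, each obstacle lies within $O(\tau^2)$ of its center, so the two are disjoint for small $\tau$. ∎

**Corollary IV.5 (Single Interventions).** *One intervention identifies the obstacle for every barrier in $\mathcal F_\kappa$ and every run if and only if $\gamma\ge1-1/X(\kappa)$. Moreover,*
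$$X(\kappa)=1+(\kappa-1)^2+O((\kappa-1)^3)\ \text{ as }\kappa\to1,\qquad X(\kappa)\sim\kappa^2/4\ \text{ as }\kappa\to\infty.$$

*Proof.* The first statement is the condition $T_0=1$. Put $\eta=\kappa-1$. Uniformly in $a$, the larger root of (6) is $1+\frac14\eta^2(1+\sin2a)^2+O(\eta^3)$, which gives the first expansion. For the second, every root is at most $\kappa/\cos^2\alpha=(\kappa+1)^2/4$. At $a=\frac\pi2-\alpha$, equation (6) becomes $\xi^2-\frac14(\kappa+1)^2\xi+\kappa-1=0$, whose larger root is asymptotic to $\kappa^2/4$. ∎

In the running example, $X(2)\approx1.76$. The observer needs $57$ interventions in the worst case, compared with one for a quadratic barrier. A single intervention is guaranteed to suffice only for decay rates above approximately $0.43$.

## V. Inverting Safety Filters Approximately

The two obstacles in Theorem IV.4 may be very close to each other compared with their distance from the agent. We now determine how long an ambiguity of fixed relative size can last.

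### A. Condition Numbers Above Two

When $\kappa>2$, the barrier can grow exponentially along a segment. Translating the obstacle then multiplies the barrier by a constant, which the filter cannot detect.

**Proposition V.1 (A Segment of Obstacles).** *Let $2<\nu<\kappa$, and choose $b>0$ with $\nu e^{2\nu b}<\kappa$. There is a $C^\infty$ barrier in $\mathcal F_\kappa$, independent of $\gamma$, with the following property. For every $1\le T\le\nu b/\ln(1/\beta)$, some run of length $T$ is consistent with every $\theta\in[-b,0]\,e_1$. This run follows a straight line in equal steps of length $\nu^{-1}\ln(1/\beta)$, and $\|s_0\|\le1+b$.*

*Proof.* Let $\psi_0(\zeta)=e^{\nu\zeta}/\nu$ on $[0,2b]$, where $1<\psi_0''<\kappa$. Extend it smoothly to $\mathbb R$ with $1\le\psi_0''\le\kappa$ and with $\psi_0''=1$ on $(-\infty,-\eta]$. Since $\psi_0(0)=1/\nu$ and $\psi_0'(0)=1$, the minimum of $\psi_0$ tends to $\frac1\nu-\frac12<0$ as $\eta\to0$. Fix $\eta$ so that the minimum is negative. It is attained at some $\zeta_*\in[-1,0)$. Define
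$$\varphi(z)=\psi_0(z^{(1)}+\zeta_*)+\tfrac12\sum_{i\ge2}(z^{(i)})^2,\qquad s_t=\Bigl(b-\zeta_*+\frac t\nu\ln\beta\Bigr)e_1.$$
For $\tau\in[0,b]$, we have $\varphi(s_t+\tau e_1)=\beta^te^{\nu(b+\tau)}/\nu$, and the gradient there is a positive multiple of $e_1$. Lemma IV.1 gives the run. ∎

Theorem IV.2 of [1] asserts local identifiability from one observation under three conditions: a positive multiplier, and rank at least $\dim\theta$ for both $B_t$ and $\nabla^2_{s\theta}h$. All three hold here, since $\nabla^2_{s\theta}h=-\nabla^2\varphi$. That theorem therefore needs an additional hypothesis, because the active-constraint equation need not determine the multiplier. The results of [1] on inverting quadratic barriers are unaffected.

### B. Condition Numbers up to Two

For $\kappa\le2$, an agent can keep two well-separated obstacles ambiguous only by moving sideways. Call a finite sequence in $\mathbb R^n$ *spread* if
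$$\|y_i-y_j\|^2\ge|i-j|\quad\text{for all }i,j.$$
Let $N_n(R)$ be the greatest length of a spread sequence of diameter at most $R$. A subsequence of a spread sequence, renumbered consecutively, is again spread.

**Proposition V.2 (Reduction to Packing).**

*(a) For every $\kappa>1$, there is $\tau=\tau(\kappa)>0$ such that $T_\varepsilon\ge N_{d-1}(\tau/\sqrt\gamma)$ for all $\varepsilon<\tau$.*

*(b) If $\kappa\le2$ and $\varepsilon>0$, then $T_\varepsilon\le C\,N_{d-1}(C/\sqrt\gamma)$, where $C$ depends only on $\varepsilon$ and $d$.*

*Proof of (a).* Let $\tau\le\frac14$ and $T+1=N_{d-1}(\tau/\sqrt\gamma)$. We may assume $T\ge1$. Scaling and translating a spread sequence gives $y_0=0,y_1,\dots,y_T\in\mathbb R^{d-1}$ with
$$\|y_t\|\le\tau,\qquad\|y_i-y_j\|^2\ge\gamma|i-j|.$$
In particular, $\gamma T\le\tau^2$.

Fix $r\in(0,\frac12]$, and put $\psi(z)=\frac12(\|z\|^2-r^2)$ and $v=e_1$. Let $z_t=(\zeta_t,y_t)$, where
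$$\zeta_t=\sqrt{1-(1-\beta^t)(1-r^2)-\|y_t\|^2}\in[1-2\tau^2,1].$$
Then $z_0=v$ and $\psi(z_t)=\beta^t\psi(v)$. Put $\rho=\psi((1+\tau)v)/\psi(v)$, so that $2\tau\le\rho-1\le3\tau$.

At $0$ and at each $z_t$, prescribe the value and gradient of $\psi$. At $z_t'=z_t+\tau v$, prescribe the value $\rho\psi(z_t)$ and the gradient $(1+\tau)z_t$. After subtracting $\psi$, the data vanish except at the points $z_t'$, where they are
$$f_t=(\rho-1)(\psi(z_t)-\psi(v))+\tau(1-\zeta_t)=O(\tau^3),\qquad a_t=\tau(z_t-v)=O(\tau^2).$$
Each $z_t'$ is at distance at least $\tau/2$ from $0$ and from every $z_j$. These pairs therefore satisfy (9) with $L=O(\tau)$. For a pair $z_i',z_j'$, we have $a_i-a_j=\tau(z_i-z_j)$ and
$$\bigl|f_i-f_j-\tfrac12\langle a_i+a_j,z_i-z_j\rangle\bigr|=(\rho-1-\tau)\,|\psi(z_i)-\psi(z_j)|\le\tau\gamma|i-j|\le\tau\|z_i-z_j\|^2.$$
Thus (9) holds with $L=C_0\tau$ for an absolute constant $C_0$. Choose $\tau(\kappa)$ so small that Lemma IV.3 applies with $\mu=1$.

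With $s_t=n_t=z_t$, both $\theta=0$ and $\theta'=-\tau v$ satisfy (3), and $\|s_0-\theta\|=1$. Hence $T_\varepsilon>T$ for $\varepsilon<\tau$. ∎

*Proof of (b).* Suppose that two parameters consistent with a run of length $T$ violate (2). Rescale so that $v=\theta-\theta'$ is a unit vector. Put $z_t=s_t-\theta$ and $z_t'=z_t+v$, and let $p_t,p_t'$ be the gradients of $\varphi$ at these points. Below, $c,C>0$ depend only on $\varepsilon$ and $d$.

We have $\|z_0\|,\|z_0'\|\le1+1/\varepsilon$. The barrier values do not increase along the run, so $\|z_t\|\le\sqrt2\|z_0\|$ and $\|z_t'\|\le\sqrt2\|z_0'\|$. All these points and gradients are therefore bounded by $C$.

For $t\ge1$, the points $z_t$ and $z_t'$ lie on one gradient curve, along which $\varphi$ increases strictly. After exchanging the two parameters if necessary, (3) gives
$$\varphi(z_t)=\omega\,\varphi(z_t')\quad(t\ge0),\qquad p_t'=\sigma_tp_t\quad(t\ge1),$$
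with $0\le\omega<1<\sigma_t$. The Hessian bounds give $\langle p_t'-p_t,v\rangle\ge1$ and $1\le\|p_t'-p_t\|\le2$.

Integrating (4) with $\kappa\le2$ yields
$$\varphi(z_t')-\varphi(z_t)\ge\tfrac14(\sigma_t^2-1)\|p_t\|^2.$$
The right side is at least $\frac14\|p_t'-p_t\|^2$, so $\varphi(z_t')\ge\frac14$. By (5), it is also at least $\frac12(\sigma_t^2-1)\varphi(z_t)$, so $\omega\le2/(1+\sigma_t^2)$. Consequently,
$$1-\omega\sigma_t\ge\frac{(\sigma_t-1)^2}{1+\sigma_t^2}=\frac{\|p_t'-p_t\|^2}{\|p_t\|^2+\|p_t'\|^2}\ge c.\tag{10}$$

For $i<j$, put $e=z_i-z_j$ and
$$\Delta=\varphi(z_i')-\varphi(z_j')=(\beta^{i-j}-1)\varphi(z_j')\ge\tfrac14\gamma(j-i).$$
Taylor expansion at $z_j$ and at $z_j'$ gives
$$\omega\Delta=\langle p_j,e\rangle+E,\qquad\Delta=\sigma_j\langle p_j,e\rangle+E',$$
with $E,E'\in[0,\|e\|^2]$. Hence $(1-\omega\sigma_j)\Delta=E'-\sigma_jE\le\|e\|^2$. By (10),
$$\tfrac14\gamma(j-i)\le\Delta\le C\|z_i-z_j\|^2.\tag{11}$$

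It remains to remove one dimension. The unit vector $n=p_j'/\|p_j'\|$ is the direction of $p_j'-p_j$, so $\langle n,v\rangle\ge\frac12$. Since $\|p_j'\|\ge1$, we also have $|\langle n,e\rangle|\le|\Delta-E'|\le C\|e\|^2$. Let $e^\perp$ be the projection of $e$ onto $v^\perp$. Then
$$\tfrac12|\langle e,v\rangle|\le|\langle n,e\rangle|+\|e^\perp\|,\qquad\text{so}\qquad\|e\|\le3\|e^\perp\|+C\|e\|^2.$$
Thus $\|e\|\le6\|e^\perp\|$ whenever $\|e\|\le c$.

Cover the bounded region containing the $z_t$ by $C$ sets of diameter at most $c$. One of these sets contains at least $(T+1)/C$ of the points. By (11), their projections onto $v^\perp$, multiplied by $C/\sqrt\gamma$, form a spread sequence of diameter at most $C/\sqrt\gamma$. This proves (b). ∎

### C. Packing Spread Sequences

**Lemma V.3 (Packing).** *As $R\to\infty$, we have $N_1(R)=\Theta(R)$, $N_2(R)=\Theta(R^2/\ln^2R)$, and $N_n(R)=\Theta(R^2)$ for $n\ge3$.*

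*Proof. Lower bounds.* Start from a single point at level $0$. To form level $j$, place $2^n$ copies of level $j-1$ in the corners of a cube, separated by gaps of width $2^{nj/2}$. Number the copies one after another. The resulting $2^{nj}$ points are spread, because points in different copies have squared distance at least $2^{nj}$.

The side lengths satisfy $D_j=2D_{j-1}+2^{nj/2}$. Thus $D_j$ is $O(2^j)$, $j2^j$, and $O(2^{3j/2})$ for $n=1,2,3$, respectively. For $n>3$, use a three-dimensional subspace.

*Upper bounds.* Let $y_1,\dots,y_M$ be spread with diameter at most $R$. Comparing $y_1$ with $y_M$ gives $M\le R^2+1$. For $n=1$, the points are $1$-separated, so $M\le R+1$.

Now let $n=2$. By (9), there is a function $F$ with $4$-Lipschitz gradient such that $F(y_t)=t$ and $\nabla F(y_t)=0$. Let $\delta(y)$ be the distance from $y$ to the sequence, and define
$$U_t=|F-t|+\delta^2,\qquad\Omega(t,k)=\{U_t<k\},\qquad m_j=\min_t2^{-j}|\Omega(t,2^j)|,$$
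where $|\Omega|$ denotes area. Since $U_t(y)\le3\|y-y_t\|^2$, we have $m_j\ge1$. Also, $\|\nabla U_t\|\le6\delta$ almost everywhere. Apply the planar Sobolev inequality $\|\chi\|_{L^2}\le C\|\nabla\chi\|_{L^1}$ to $\chi=\min\{1,(2-U_t/k)_+\}$. This gives
$$|\Omega(t,k)|^{1/2}\le\frac Ck\int_{\Omega(t,2k)}\delta.\tag{12}$$

Fix $K=2^j\le M$ with $j\ge2$, and fix an index $t_0$. For $k=2^i$ with $0\le i\le j-2$, choose $K/(2k)$ indices $t$, spaced $k$ apart and within $K/2$ of $t_0$. The corresponding sets $\Omega(t,2k)$ lie in $\Omega(t_0,K)\cap\{\delta^2<2k\}$ and cover each point at most four times. Summing (12) over these indices gives
$$K\sqrt{m_i}\le C\int_{\Omega(t_0,K)}2^{-i/2}\,\delta\,\mathbf 1_{\{\delta^2<2^{i+1}\}}.$$
The integrands sum over $i$ to at most $5$ at every point. Summing over $i$ and minimizing over $t_0$, we obtain
$$m_j\ge c\sum_{i=0}^{j-2}\sqrt{m_i}.$$
Since $j(j-1)/2\ge(j+1)^2/9$ for $j\ge2$, induction gives $m_j\ge\min\{\frac14,\frac{c^2}{81}\}(j+1)^2$.

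Finally, choose $j$ with $M/2<2^j\le M$. The set $\Omega(t,2^j)$ lies in a disc of radius $R+\sqrt M$. Hence $M\ln^2M\le C(R+\sqrt M)^2$, which implies $M=O(R^2/\ln^2R)$. ∎

### D. Sharp Rates

**Theorem V.4 (Approximate Inference).** *Let $d\ge2$ and $\kappa>1$. There is $\varepsilon_0(\kappa)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$ and as $\gamma\to0$,*
$$T_\varepsilon=\begin{cases}\Theta(\gamma^{-1/2}),&\kappa\le2,\ d=2,\\[2pt]\Theta\bigl(\gamma^{-1}\ln^{-2}(1/\gamma)\bigr),&\kappa\le2,\ d=3,\\[2pt]\Theta(\gamma^{-1}),&\kappa>2\ \text{ or }\ d\ge4.\end{cases}$$
*The implied constants depend on $\kappa$, $\varepsilon$, and $d$.*

*Proof.* For $\kappa\le2$, combine Proposition V.2 with Lemma V.3. For $\kappa>2$, Proposition V.1 gives the lower bound whenever $\varepsilon<b/(1+b)$. Theorem IV.4 gives the upper bound $T_\varepsilon\le T_0\le1+\gamma^{-1}\ln X(\kappa)$. ∎

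The hard barriers for $\kappa\le2$ depend on $\gamma$, and their runs take long steps. Long steps are necessary in that range, so the transition at $\kappa=2$ is stronger for slowly moving agents.

**Corollary V.5 (Slow Agents).** *For $\kappa\le2$ and $\varepsilon>0$, there is $c=c(\varepsilon,d)>0$ such that one intervention with $\|s_1-s_0\|\le c\sqrt\gamma\,\|s_0-\theta\|$ guarantees (2). For $\kappa>2$ and $\varepsilon<\varepsilon_0(\kappa)$, condition (2) can fail after order $1/\gamma$ interventions whose steps have length $O(\gamma)\|s_0-\theta\|$, as $\gamma\to0$.*

*Proof.* If $\kappa\le2$ and (2) fails, then (11) with $i=0$ and $j=1$ gives
$$\|s_1-s_0\|\ge c'\sqrt\gamma\,\|\theta-\theta'\|>c'\varepsilon\sqrt\gamma\,\|s_0-\theta\|.$$
Take $c=c'\varepsilon$. The second statement is Proposition V.1. ∎

## VI. Conclusion

We computed the worst-case number of consecutive interventions that reveal a single obstacle under a known strongly convex barrier. The one-step guarantee of [1] extends to the whole class $\mathcal F_\kappa$ exactly when $\gamma\ge1-1/X(\kappa)$. For small $\gamma$, this allows $\kappa-1$ to be at most about $\sqrt\gamma$. For approximate inference, the rates change at $\kappa=2$, and up to that value they depend on the dimension.

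These are worst-case statements, and particular barriers or nominal inputs can do much better. Our upper bounds assume exact observations and no other active constraints. The corresponding counts under noise or active formation constraints remain open.
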